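# A SHORT PROOF OF THE YOHAI–ZAMAR THEOREM ON OPTIMAL LOCALLY ROBUST M-ESTIMATES OF REGRESSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yohai and Zamar showed that the maximum bias of a regression M-estimate with bounded loss is asymptotic to $\gamma^{**}\sqrt\epsilon$ as the contamination fraction $\epsilon$ tends to zero. They then found the score function of least asymptotic variance under a bound on $\gamma^{**}$. We give short, self-contained proofs of both results under their assumptions: the errors have a smooth, symmetric, strictly unimodal density, the carriers have second moments, and the scale estimate is stable under small contamination. The optimality theorem follows from one pointwise inequality and the Cauchy–Schwarz inequality, which also give uniqueness. The bias formula follows from one Taylor expansion and monotonicity along rays. We also prove directly their sharp lower bound on $\gamma^{**}$ for residual admissible estimates.

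*AMS subject classifications:* Primary 62F35; Secondary 62J05.

*Key Words:* Maximum bias, contamination sensitivity, Hampel's problem, redescending score, residual admissibility.

**1. Introduction.** Let $H_0$ be the distribution of a pair $(\mathbf x,y)\in R^p\times R$ satisfying

$$y=\boldsymbol\theta_0'\mathbf x+u,$$

where the error $u$ has distribution $F_0$ and density $f_0$. Put $\Sigma_0=\mathrm E(\mathbf x\mathbf x')$. For $0<\epsilon<1/2$, let $\mathcal H_\epsilon$ be the set of mixtures $(1-\epsilon)H_0+\epsilon H^*$ with $H^*$ arbitrary. The maximum bias of an estimating functional $\mathbf T$ is

$$B_{\mathbf T}(\epsilon)=\sup_{H\in\mathcal H_\epsilon}\left[(\mathbf T(H)-\boldsymbol\theta_0)'\Sigma_0(\mathbf T(H)-\boldsymbol\theta_0)\right]^{1/2}.$$

For the usual robust estimates based on residuals alone, $B_{\mathbf T}$ has infinite slope at zero. Yohai and Zamar (1992), referred to below as YZ, therefore introduced the generalized contamination sensitivity

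$$\gamma^{**}_{\mathbf T}=\lim_{\epsilon\to0}B_{\mathbf T}(\epsilon)/\sqrt\epsilon .$$

Their main result solves Hampel's problem for this measure. Under assumptions A.1–A.4 below, and among M-estimates with a stable scale normalized to one at $H_0$, the variance is minimized subject to a bound on $\gamma^{**}$ by a score of the form

$$\psi(y)\ \propto\ \frac{(-f_0'(y)-\beta)^+}{f_0(y)},\qquad y>0.$$

This result has two parts: the formula for $\gamma^{**}$ (their Theorem 2.2) and the solution of the resulting variational problem (their Theorem 3.1). The work was published as Yohai and Zamar (1997). The optimal score was studied further by Svarc, Yohai and Zamar (2002) and by Konis and Martin (2021).

We prove both parts without using any result from these papers. For the variational problem, YZ truncate and renormalize each competitor, check that it remains feasible, complete a square, and pass to a limit. We replace these steps by the single line (3.3). For the bias formula, they prove a strict identifiability lemma, then consistency, and then make separate expansions for the upper and lower bounds. We need neither of the first two steps, and one expansion gives both bounds. These comparisons refer to the 1992 working paper; we have not compared with the text of the journal version.

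The tools are classical. Cauchy–Schwarz and completion of squares are the standard methods for variance problems of this kind (Huber, 1964; Hampel et al., 1986). The use of jump losses and of distant, exactly fitted outliers comes from Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993), and YZ use the same outliers. Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007) obtain maximum biases, or bounds for them, by examining the criterion on spheres. Theorem 3.1 of the latter paper, on MM-estimates, is the closest relative of our argument for the bias formula. What we contribute is the shorter route.

Section 2 treats the bias and Section 3 treats optimality. Section 4 specializes to Gaussian errors. The theorems carry the same numbers as in YZ. The main result consists of Theorems 2.2 and 3.1, whose proofs do not use Theorems 2.1 and 3.2.

**2. The maximum bias near zero.** We work under the following assumptions of YZ.

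**A.1.** $F_0$ is twice differentiable, $f_0$ is even, $f_0'<0$ on $(0,\infty)$, and $\beta_0=\sup|f_0'|$ is finite.

**A.2.** Under $H_0$, $\mathbf x$ and $u$ are independent, and $\Sigma_0$ is finite and positive definite.

The change of variables $(\mathbf x,y)\mapsto(\Sigma_0^{-1/2}\mathbf x,\ y-\boldsymbol\theta_0'\mathbf x)$, $\mathbf t\mapsto\Sigma_0^{1/2}(\mathbf t-\boldsymbol\theta_0)$ preserves residuals. We may therefore take $\boldsymbol\theta_0=0$ and $\Sigma_0=I$, so that the bias is $\|\mathbf T(H)\|$.

For $v>0$ let

$$W(a,v)=\mathrm P(|u-a|\le v)=F_0(a+v)-F_0(a-v).$$

This function is even in $a$. Its derivative in $a$ is $f_0(a+v)-f_0(a-v)$, which is nonpositive for $a\ge0$. Its second derivative is at most $2\beta_0$ in absolute value. Hence

$$W(a,v)\ \text{is nonincreasing in }|a|,\qquad 0\le W(0,v)-W(a,v)\le\beta_0a^2. \tag{2.1}$$

Let $F_{H,\mathbf t}$ denote the distribution function of $|y-\mathbf t'\mathbf x|$ under $H$.

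DEFINITION 2.1. $\mathbf T$ is *residual admissible* on $\mathcal H_\epsilon$ if there are no $H_n\in\mathcal H_\epsilon$ and $\mathbf t\in R^p$ such that, on $(0,\infty)$, the functions $F_{H_n,\mathbf T(H_n)}$ and $F_{H_n,\mathbf t}$ are continuous and converge pointwise to continuous, possibly substochastic, distribution functions $F_1$ and $F_2$ with $F_1<F_2$ everywhere.

THEOREM 2.1. *Assume* **A.1** *and* **A.2**. *If $\mathbf T$ is residual admissible on $\mathcal H_\epsilon$, then*

$$B_{\mathbf T}^2(\epsilon)\ge\frac{\epsilon}{(1-\epsilon)\beta_0}.$$

*In particular, if $\mathbf T$ is residual admissible for all small $\epsilon$, then $B_{\mathbf T}(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.*

PROOF. Otherwise there is a $\mathbf t$ with $\|\mathbf t\|>B=B_{\mathbf T}(\epsilon)$ and $(1-\epsilon)\beta_0\|\mathbf t\|^2<\epsilon$. Let $Z$ be uniform on $[1,2]$, and form $H_n\in\mathcal H_\epsilon$ by contaminating with the law of $nZ(\mathbf t,\|\mathbf t\|^2)$. The vector $\mathbf t$ fits these outliers exactly, so

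$$F_{H_n,\mathbf t}(v)=F_2(v):=(1-\epsilon)\mathrm EW(\mathbf t'\mathbf x,v)+\epsilon .$$

Their residual from $\mathbf T(H_n)$ is $nZ(\|\mathbf t\|^2-\mathbf T(H_n)'\mathbf t)$. It is at least $n\|\mathbf t\|(\|\mathbf t\|-B)$ and has a continuous distribution. Thus $F_{H_n,\mathbf T(H_n)}$ is continuous, and along a subsequence on which $\mathbf T(H_n)\to\boldsymbol\tau$ it converges to the continuous function $F_1(v)=(1-\epsilon)\mathrm EW(\boldsymbol\tau'\mathbf x,v)$. By (2.1),

$$F_1(v)\le(1-\epsilon)W(0,v)\le(1-\epsilon)\left[\mathrm EW(\mathbf t'\mathbf x,v)+\beta_0\|\mathbf t\|^2\right]<F_2(v),$$

which contradicts admissibility. ∎

We turn to M-estimates with general scale. Given a positive scale functional $s(H)$, such an estimate assigns to $H$ a minimizer

$$\mathbf T(H)\in\arg\min_{\mathbf t}\ \mathrm E_H\,\rho\left(\frac{y-\mathbf t'\mathbf x}{s(H)}\right). \tag{2.2}$$

Any choice of minimizer is allowed. The loss satisfies

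**A.3.** $\rho$ is even, nondecreasing on $[0,\infty)$ and continuous at $0$, with $\rho(0)=0$ and $0<\rho(\infty)<\infty$.

Put $s_0=s(H_0)$, and define

$$g(\mathbf t,s)=\mathrm E_{H_0}\,\rho\left(\frac{y-\mathbf t'\mathbf x}{s}\right),\qquad R(\mathbf t,s)=g(\mathbf t,s)-g(0,s).$$

Except for countably many $z$, we have $\rho(z)=\int_0^\infty 1\{v<|z|\}\,d\rho(v)$. Since the residuals have no atoms under $H_0$,

$$R(\mathbf t,s)=\int_0^\infty\mathrm E\left[W(0,sv)-W(\mathbf t'\mathbf x,sv)\right]d\rho(v). \tag{2.3}$$

Because $f_0$ and $f_0'$ are bounded and $\mathrm E\|\mathbf x\|^2<\infty$, we may differentiate (2.3) twice in $\mathbf t$ under the integrals. The gradient vanishes at $\mathbf t=0$, and the Hessian is

$$g^{(2)}(\mathbf t,s)=\int_0^\infty\mathrm E\left[\{f_0'(\mathbf t'\mathbf x-sv)-f_0'(\mathbf t'\mathbf x+sv)\}\,\mathbf x\mathbf x'\right]d\rho(v). \tag{2.4}$$

In particular $g^{(2)}(0,s_0)=\lambda I$, where

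$$\lambda=-2\int_0^\infty f_0'(s_0v)\,d\rho(v). \tag{2.5}$$

Here $\lambda>0$, since $f_0'<0$ on $(0,\infty)$ and $d\rho$ has no mass at zero.

THEOREM 2.2. *Assume* **A.1**–**A.3**, *and let $\mathbf T$ satisfy (2.2). Suppose that*

*(i) $g^{(2)}$ is continuous at $(0,s_0)$;*

*(ii) $\sup_{H\in\mathcal H_\epsilon}|s(H)-s_0|\to0$ as $\epsilon\to0$.*

*Then $B_{\mathbf T}(\epsilon)\to0$, and*

$$\lim_{\epsilon\to0}\frac{B^2_{\mathbf T}(\epsilon)}{\epsilon}=\frac{2\rho(\infty)}{\lambda}.$$

PROOF. Let $\gamma^2=2\rho(\infty)/\lambda$. For $H=(1-\epsilon)H_0+\epsilon H^*$, subtract a constant from the criterion (2.2) and divide by $\epsilon\rho(\infty)$. Then $\mathbf T(H)$ minimizes $a_H+b_H$, where

$$a_H(\mathbf t)=\frac{(1-\epsilon)R(\mathbf t,s(H))}{\epsilon\rho(\infty)},\qquad b_H(\mathbf t)=\frac1{\rho(\infty)}\,\mathrm E_{H^*}\,\rho\left(\frac{y-\mathbf t'\mathbf x}{s(H)}\right)\in[0,1].$$

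By (2.1) and (2.3), $a_H$ vanishes at the origin and is nondecreasing along every ray from it.

Fix $c>0$ and put $r=c\sqrt\epsilon$. Taylor's formula gives $R(\mathbf t,s)=\frac12\mathbf t'g^{(2)}(\xi\mathbf t,s)\mathbf t$ for some $\xi\in(0,1)$. By (i) and (ii), as $\epsilon\to0$,

$$a_H(\mathbf t)\to c^2/\gamma^2\quad\text{uniformly over }\|\mathbf t\|=r\text{ and }H\in\mathcal H_\epsilon. \tag{2.6}$$

Suppose $c>\gamma$. For small $\epsilon$, every $a_H$ exceeds $1$ on the sphere $\|\mathbf t\|=r$, and hence everywhere outside it. At the origin $a_H+b_H\le1$. Therefore $B_{\mathbf T}(\epsilon)\le r$.

Suppose $c<\gamma$, and choose $\kappa\in(c^2/\gamma^2,1)$. Take any $\epsilon$ so small that, for all $H\in\mathcal H_\epsilon$, we have $s(H)\le2s_0$ and $a_H\le\kappa$ on the sphere. Fix $\mathbf t$ on the sphere and let $H^*$ be the point mass at $(k\mathbf t,kr^2)$, $k>0$. Then $b_H(\mathbf t)=0$, so the minimum of $a_H+b_H$ is at most $\kappa$. On any ball $\|\boldsymbol\tau\|\le r'<r$, however, the outlier has residual $k(r^2-\boldsymbol\tau'\mathbf t)\ge kr(r-r')$. For large $k$ this makes $b_H>\kappa$ throughout the ball, and so $\|\mathbf T(H)\|>r'$. Since $r'<r$ is arbitrary, $B_{\mathbf T}(\epsilon)\ge r$.

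The two cases show that $B_{\mathbf T}(\epsilon)/\sqrt\epsilon\to\gamma$. ∎

REMARK 2.1. YZ assume that $g^{(2)}$ is continuous and bounded everywhere, which implies (i). By (2.4) and dominated convergence, (i) holds for every loss in **A.3** when $f_0'$ is continuous.

**3. Hampel's problem.** As in YZ, we now take $s_0=1$ and add the assumption

**A.4.** $f_0$ is positive, $f_0'$ is continuous, and $f_0'(y)\to0$ as $y\to\infty$.

We consider scales satisfying (ii) and absolutely continuous losses, with odd score $\psi=\rho'$. All integrals below are over $(0,\infty)$, and $\|\psi\|^2=\int\psi^2f_0$. The variance to be minimized is

$$V(\psi)=\mathrm E\psi^2(u)/\lambda^2.$$

Under the usual regularity conditions this is the scalar factor in the asymptotic covariance matrix $V(\psi)\Sigma_0^{-1}$ (Yohai, 1987).

Multiplying $\rho$ by a positive constant leaves the estimate unchanged, so we normalize $\lambda=2\int\psi\,(-f_0')$ to equal $2$. Then $V(\psi)=\|\psi\|^2/2$, while Theorem 2.2 and Remark 2.1 give $(\gamma^{**})^2=\rho(\infty)=\int\psi$. Hampel's problem with the bound $\gamma^{**}\le K$ is thus to minimize $\|\psi\|$ subject to

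$$\psi\ge0\ \text{on }(0,\infty),\qquad\int\psi\,(-f_0')=1,\qquad\int\psi\le K^2. \tag{3.1}$$

For $0<\beta<\beta_0$ define, on $[0,\infty)$,

$$q_\beta^+=\frac{(-f_0'-\beta)^+}{f_0},\qquad\psi_\beta^*=\frac{q_\beta^+}{\int q_\beta^+\,(-f_0')},\qquad K^2(\beta)=\int\psi_\beta^*. \tag{3.2}$$

The continuous function $-f_0'$ vanishes at $0$ and at infinity and exceeds $\beta$ somewhere. So $q_\beta^+$ is continuous, is not identically zero, and has compact support in $(0,\infty)$. It follows that (3.2) is well defined, that $0<\|q_\beta^+\|<\infty$, and that $\psi^*_\beta$ is the score of a loss satisfying **A.3**.

THEOREM 3.1. *Assume* **A.1**–**A.4**, *and let $0<\beta<\beta_0$. Then $\psi_\beta^*$ solves Hampel's problem (3.1) with $K=K(\beta)$. The solution is unique up to null sets.*

PROOF. We have $-f_0'\le\beta+q_\beta^+f_0$, with equality wherever $q_\beta^+>0$. If $\psi$ satisfies (3.1), multiply this inequality by $\psi$, integrate, and apply Cauchy–Schwarz:

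$$1=\int\psi\,(-f_0')\ \le\ \beta\int\psi+\int\psi\,q_\beta^+f_0\ \le\ \beta K^2+\|\psi\|\,\|q_\beta^+\|. \tag{3.3}$$

The function $\psi_\beta^*$ satisfies (3.1). It is a positive multiple of $q_\beta^+$ and has integral $K^2$, so for it both inequalities are equalities. Hence $\|\psi\|\ge\|\psi_\beta^*\|$.

If $\|\psi\|=\|\psi_\beta^*\|$, then equality holds in Cauchy–Schwarz. So $\psi$ is a multiple of $q_\beta^+$ almost everywhere, and the normalization in (3.1) gives $\psi=\psi^*_\beta$. ∎

REMARK 3.1. YZ complete a square against $(-f_0'-\beta)/f_0$, whose norm is infinite; this is why they need to truncate. Passing to the positive part before integrating removes the difficulty.

REMARK 3.2. YZ also list the endpoint $\beta=0$. There $\psi_0^*$ is defined when the Fisher information of $F_0$ is finite, and $K(0)=\infty$, so the last constraint in (3.1) disappears. The same proof applies with the terms containing $\beta$ omitted, and (3.3) becomes the usual information inequality.

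Finally, we drop the efficiency requirement. By **A.1** and **A.4**, $-f_0'$ attains its maximum $\beta_0$ at some $v_0>0$.

THEOREM 3.2. *Assume* **A.1**, **A.2** *and* **A.4**. *Let $\mathbf T^*$ be an M-estimate with loss $\rho(z)=1\{|z|>v_0\}$ and a scale satisfying (ii) with $s_0=1$. Then every $\mathbf T$ that is residual admissible for all small $\epsilon$ satisfies*

$$\liminf_{\epsilon\to0}\frac{B_{\mathbf T}(\epsilon)}{\sqrt\epsilon}\ \ge\ \beta_0^{-1/2}=\gamma^{**}_{\mathbf T^*}.$$

PROOF. The inequality follows from Theorem 2.1. For the jump loss, $\rho(\infty)=1$ and (2.5) gives $\lambda=2\beta_0$. The equality then follows from Theorem 2.2 and Remark 2.1. ∎

REMARK 3.3. The constant $\beta_0^{-1/2}$ corrects the one displayed in the proof of this theorem in the working paper. That paper also uses one symbol for the maximum $\beta_0$ and for its location $v_0$.

**4. The Gaussian case.** If $F_0$ is N(0,1), then $-f_0'(y)=yf_0(y)$, and **A.1** and **A.4** hold with $v_0=1$ and $\beta_0=(2\pi e)^{-1/2}$. Theorem 3.1 gives the optimal scores

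$$\psi_\beta^*(y)\ \propto\ \mathrm{sign}(y)\left(|y|-\sqrt{2\pi}\,\beta\,e^{y^2/2}\right)^+,\qquad0<\beta<\beta_0.$$

The sensitivity bound in Theorem 3.2 is $(2\pi e)^{1/4}\approx2.03$. It is attained by the loss that jumps at $\pm1$, which is the $0.683$ quantile of $|u|$.
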